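# A SHORT CONVERGENCE PROOF FOR GENERALIZED PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a continuous function $f$ on $\mathbb{R}^n$ by the recursion
$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb{R}^n} f(y)+\lambda_k\Psi(x^k,y),$$
with a distance-like penalty $\Psi$ and convergent parameters $\lambda_k$. Chrétien and Hero proved that accumulation points are global minimizers when $\lambda_k\to0$, and are stationary otherwise under mild regularity assumptions. We prove both assertions together in a few lines, with no preliminary lemma, no compactness argument and no subdifferential calculus. The proof is a reduced form of a majorization-minimization argument of Razaviyayn, Hong and Luo. An example with approximate iterations shows that its descent step cannot simply be dropped. A short proof of the companion theorem on entropic methods is also given.

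**Keywords:** proximal point algorithm, majorization-minimization, nonsmooth optimization, entropic methods

**AMS:** 90C26, 90C30, 49J52

## 1. Introduction.

Consider the problem
$$\min_{x\in\mathbb{R}^n} f(x) \tag{1.1}$$
for a continuous, possibly nonconvex objective $f$, together with the scheme
$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb{R}^n}\big\{f(y)+\lambda_k\Psi(x^k,y)\big\}. \tag{1.2}$$
Our purpose is to simplify the proof of the main convergence theorem for this scheme, due to Chrétien and Hero [2, Theorem 3.5].

For convex $f$ and quadratic $\Psi$, the method goes back to Martinet [9] and Rockafellar [12]. The general case is treated in [2] through four lemmas and two separate arguments. When $\lim\lambda_k>0$, the steps $x^{k+1}-x^k$ are shown to vanish, a limit is taken in the subproblems, and a sum rule is applied. When $\lim\lambda_k=0$, the penalty at the new iterate is discarded and boundedness of the iterates is used. The same plan is followed for Kullback penalties in [3]. Results of this type for quasiconvex objectives appear in [5].

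Recursion (1.2) is also a majorization-minimization method; see [1] for this equivalence and [7] for iteration-dependent majorants. Such methods are classically analyzed through Zangwill's theorem on closed maps [15], as in [14] and [8]. The shortest earlier argument we know, and the closest to ours, is that of Razaviyayn, Hong and Luo [10, Theorem 1]. For a fixed continuous majorant $u(\cdot,x)$ of $f$ and a convergent subsequence $(x^{r_j})$, they establish descent and then the chain
$$u(x^{r_{j+1}},x^{r_{j+1}})=f(x^{r_{j+1}})\le f(x^{r_j+1})\le u(x^{r_j+1},x^{r_j})\le u(y,x^{r_j}). \tag{1.3}$$
They pass to the limit at both ends, write the optimality condition for the limiting majorant, and transfer it to $f$ by an assumed equality of directional derivatives. As stated, their theorem corresponds to constant $\lambda_k$, but its proof can be adapted to variable parameters.

The idea that descent makes it unnecessary to locate the next iterate is already in (1.3), and we do not claim it. We use it to bound the fixed number $f(x^*)$, for an accumulation point $x^*$, at *every* iteration. The savings are as follows.

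- Compared with [2], boundedness of the iterates, vanishing of the penalties, vanishing of the steps and the sum rule all disappear. One argument covers both values of the limit, zero and positive.
- Compared with [10], there are no interlaced indices, no limit is taken in the minimization variable, and the majorant is never differentiated. No equality of directional derivatives has to be assumed or checked.

The first gain is substantial. The second is modest: it is a leaner form of the same mechanism.

Section 2 fixes the setting. The theorem and its complete proof are in Section 3.1. The remaining material is supplementary: Section 3.2 concerns approximate iterations and Section 4 concerns entropic methods.

We use the following terminology. A function is *inf-compact* if its sublevel sets are compact. For locally Lipschitz $f$, Clarke's directional derivative and subdifferential are
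$$f^\circ(x,d)=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+td)-f(z)}{t},\qquad \partial f(x)=\{g\mid \langle g,d\rangle\le f^\circ(x,d)\ \ \forall d\}.$$
The definition in [2], as the convex hull of the limits of gradients at points tending to $x$, gives the same set [4, Theorem 2.5.1]. A point $x$ is *stationary* if $0\in\partial f(x)$, that is, if $f^\circ(x,d)\ge0$ for every $d$.

## 2. Generalized Proximal Point Algorithms.

The hypotheses are those of [2].

**ASSUMPTIONS 1.**

(i) The objective $f:\mathbb{R}^n\to\mathbb{R}$ is inf-compact and continuous.

(ii) The penalty $\Psi:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$ is continuous.

(iii) $\Psi(x,y)\to+\infty$ as $\|x-y\|\to\infty$.

(iv) $\Psi\ge0$.

(v) $\Psi$ vanishes exactly on the diagonal.

(vi) $\lambda_k\ge0$ for every $k$.

**DEFINITION 2.1.** *A generalized proximal sequence is a sequence $(x^k)_{k\ge1}$ satisfying (1.2) for every $k$.*

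**REMARK 1.** The function minimized in (1.2) is continuous and lies above the inf-compact function $f$, so its minimum is attained. Any minimizer may be selected.

## 3. Convergence analysis.

We first prove the theorem of Chrétien and Hero, and then examine the role of descent in the proof.

### 3.1. Main result.

**THEOREM 3.1** ([2, Theorem 3.5]). *Let Assumptions 1 hold, let $\lambda_k\to\lambda^*\in[0,\infty)$, and let $x^*$ be an accumulation point of a generalized proximal sequence.*

*(a) If $\lambda^*=0$, then $x^*$ is a global minimizer of $f$.*

*(b) If $\lambda^*>0$, $f$ is locally Lipschitz, and $\Psi(x,\cdot)$ is differentiable at $x$ for every $x$, then $x^*$ is a stationary point of $f$.*

*Proof.* Since $\lambda_k\Psi\ge0$, recursion (1.2) gives
$$f(x^{k+1})\le f(y)+\lambda_k\Psi(x^k,y)\qquad\text{for all }k,\ y. \tag{3.1}$$
Taking $y=x^k$ shows that the sequence $(f(x^k))$ is nonincreasing. It accumulates at $f(x^*)$, so none of its terms is below $f(x^*)$. Hence
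$$f(x^*)\le f(y)+\lambda_k\Psi(x^k,y)\qquad\text{for all }k,\ y. \tag{3.2}$$
Letting $x^k\to x^*$ along a subsequence, with $y$ fixed, we get
$$f(x^*)\le f(y)+\lambda^*\Psi(x^*,y)\qquad\text{for all }y. \tag{3.3}$$
For $\lambda^*=0$, this is (a). In case (b), $\Psi(x^*,\cdot)$ attains its minimum value $0$ at $x^*$, so its gradient there is zero. Thus (3.3) gives, for every $d$,
$$f^\circ(x^*,d)\ \ge\ \limsup_{t\downarrow0}\frac{f(x^*+td)-f(x^*)}{t}\ \ge\ -\lambda^*\lim_{t\downarrow0}\frac{\Psi(x^*,x^*+td)}{t}=0.\qquad\square$$

**REMARK 2.** Once the sequence and $x^*$ are given, the proof does not use inf-compactness, Assumption 1(iii), or strict positivity of $\Psi$ off the diagonal. Continuity can be weakened to lower semicontinuity of $f$ and upper semicontinuity of each $\Psi(\cdot,y)$. The Lipschitz hypothesis serves only to define $\partial f$. Even without it, (3.3) and differentiability of $\Psi(x^*,\cdot)$ at $x^*$ give
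$$f(y)\ge f(x^*)-o(\|y-x^*\|).$$
This is Fréchet stationarity, which is stronger than the conclusion of (b).

**REMARK 3.** Inequality (3.2) also allows nonconvergent parameters. For (b), boundedness is enough: replace $\lambda_k$ by $\sup_i\lambda_i$ in (3.2). For (a), under Assumptions 1, the condition $\inf_k\lambda_k=0$ is enough. Indeed, the iterates stay in the compact set $\{f\le f(x^1)\}$, so $\Psi(x^k,y)$ is bounded in $k$, and one takes the infimum over $k$ in (3.2).

### 3.2. Approximate iterations.

Suppose now that the subproblems are solved with positive errors $\epsilon_k\to0$:
$$f(x^{k+1})+\lambda_k\Psi(x^k,x^{k+1})\le f(y)+\lambda_k\Psi(x^k,y)+\epsilon_k\qquad\text{for all }y. \tag{3.4}$$
If the errors are summable, the proof of Theorem 3.1 still applies. The sequence $f(x^k)+\sum_{i\ge k}\epsilon_i$ is nonincreasing, and (3.2) holds with the vanishing term $\sum_{i\ge k}\epsilon_i$ added on the right.

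For general vanishing errors, (3.1) survives up to $o(1)$, and only the descent step is lost. Conclusion (b) can then fail, so the first assertion of [2, Theorem 3.9] requires an additional hypothesis.

Our example uses Whitney's theorem [13]: *there is a $C^1$ function on $\mathbb{R}^2$ whose gradient vanishes on a compact arc $\Gamma$ on which the function is not constant.* Related phenomena are known for gradient flows [6] and, through a Whitney-type construction, for the subgradient method [11].

**PROPOSITION 3.2.** *There exist $f\in C^1(\mathbb{R}^2)$ and $\Psi$ satisfying Assumptions 1, with $\Psi(x,\cdot)$ differentiable at $x$ for every $x$, and a sequence satisfying (3.4) with $\lambda_k=1$ and $\epsilon_k\to0$, which has a nonstationary accumulation point.*

*Proof.* Let $f$ be Whitney's function, modified by a smooth cutoff away from $\Gamma$ so that it equals $\|x\|^2$ for large $x$. Choose $a,b\in\Gamma$ with $f(a)<f(b)$. The segment $[a,b]$ contains a subsegment with end values $f(a)$, $f(b)$ and with interior values strictly between them. The mean value theorem gives a point $c$ with
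$$f(a)<f(c)<f(b),\qquad \nabla f(c)\ne0.$$
Put $h=f-\theta\operatorname{dist}(\cdot,\Gamma)$, with $\theta>0$ so small that $h(c)>f(a)$. Let $Z$ consist of the diagonal of $\mathbb{R}^2\times\mathbb{R}^2$ and the two pairs $(b,c)$ and $(c,a)$. Define
$$\Psi(x,y)=\max\{h(x)-f(y),0\}+\operatorname{dist}((x,y),Z)^2 .$$
This function is continuous and nonnegative. Assumption 1(iii) holds because $x-y$ is bounded on $Z$. Assumption 1(v) holds because the first term is zero on the diagonal and positive at $(b,c)$ and $(c,a)$.

The second term is at most $\|y-x\|^2$. If $x\notin\Gamma$, the first term vanishes for $y$ near $x$. If $x\in\Gamma$, it is at most $|f(x)-f(y)|=o(\|y-x\|)$. Hence $\Psi(x,\cdot)$ is differentiable at $x$.

Since $f(\cdot)+\Psi(x,\cdot)\ge h(x)$, the error of a step from $x$ to $y$ is at most
$$e(x,y)=f(y)+\Psi(x,y)-h(x).$$
The continuous function $e$ vanishes at $(b,c)$, at $(c,a)$, and at $(x,x)$ for $x\in\Gamma$. Build the sequence in rounds. In round $r$, go from $a$ to $b$ along $\Gamma$ in finitely many steps of length at most $1/r$, then jump to $c$, then to $a$. Uniform continuity on $\Gamma\times\Gamma$ gives $e(x^k,x^{k+1})\to0$. Thus (3.4) holds with $\epsilon_k=e(x^k,x^{k+1})+1/k\to0$, and the nonstationary point $c$ is visited infinitely often. $\square$

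Conclusion (a) does survive arbitrary vanishing errors, by a standard type of capture argument. We state it for a general domain $D$, in view of Section 4.

**LEMMA 3.3.** *Let $f$ be continuous and inf-compact on $\mathbb{R}^n$. Let $D\subset\mathbb{R}^n$, $\Psi:D\times D\to[0,\infty)$ and $\lambda_k\ge0$. Let $(x^k)\subset D$ satisfy (3.4) for all $y\in D$, with $\epsilon_k\to0$. Suppose that, for each $y\in D$, $\lambda_k\Psi(x^k,y)\to0$ along every bounded subsequence of $(x^k)$. Then every accumulation point $x^*$ minimizes $f$ over the closure of $D$.*

*Proof.* Otherwise, $f(y)<\mu<f(x^*)$ for some $y\in D$ and some $\mu$. The set $K=\{f\le f(x^*)+1\}$ is a compact neighborhood of $x^*$, so $x^k\in K$ for infinitely many $k$. For all sufficiently large such $k$,
$$f(x^{k+1})\le f(y)+\lambda_k\Psi(x^k,y)+\epsilon_k\le\mu,$$
and in particular $x^{k+1}\in K$. By induction, $f(x^k)\le\mu$ for all large $k$. This contradicts $f(x^*)>\mu$. $\square$

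Under Assumptions 1 with $\lambda_k\to0$, the lemma applies to $D=\mathbb{R}^n$ and gives the second assertion of [2, Theorem 3.9].

## 4. Application to entropic methods.

Given $a_1,\dots,a_m\in\mathbb{R}^n$, let $D=\{x\mid a_j^\top x>0\ \ \forall j\}$ and
$$\Psi(x,y)=\sum_{j=1}^m a_j^\top x\ \phi\Big(\frac{a_j^\top y}{a_j^\top x}\Big),\qquad x,y\in D.$$
Here $\phi:(0,\infty)\to\mathbb{R}$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$, with $\phi(1)=0$. For positive sequences $\delta_k\to0$ and $\alpha_k\to\infty$, consider the rule
$$\lambda_k\,a_j^\top x^k\ \phi\Big(\frac{\alpha_k}{a_j^\top x^k}\Big)\le\delta_k,\qquad j=1,\dots,m. \tag{4.1}$$
The rule printed in [2, (5.10)] contains a maximum over an index that does not occur in the expression. We read it as holding for each $j$, which is how it is used there.

**THEOREM 4.1** (cf. [2, Theorem 5.2]). *Let $f$ be continuous and inf-compact. Let $(x^k)\subset D$ satisfy (3.4) for all $y\in D$, where $\epsilon_k\to0$, $0\le\lambda_k\to0$, and (4.1) holds. Then every accumulation point minimizes $f$ over $\{x\mid a_j^\top x\ge0\ \ \forall j\}$.*

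*Proof.* Since $D$ is nonempty, this set is its closure. Fix $y\in D$ and $j$, and write $b=a_j^\top y$ and $s_k=a_j^\top x^k$. Along a bounded subsequence we have $0<s_k\le M$ for some $M$. Take $k$ in this subsequence so large that $\alpha_k\ge b$.

If $s_k\le b$, then $1\le b/s_k\le\alpha_k/s_k$, and (4.1) gives $\lambda_ks_k\phi(b/s_k)\le\delta_k$. If $s_k>b$, then $b/M\le b/s_k<1$, and $\lambda_ks_k\phi(b/s_k)\le\lambda_kM\phi(b/M)$. Both bounds tend to zero. Summing over $j$ verifies the hypothesis of Lemma 3.3. $\square$

## 5. Conclusion.

Both parts of the theorem of Chrétien and Hero follow from inequality (3.2): the objective value at an accumulation point is a lower bound for every proximal subproblem. A single limit then gives global optimality when the parameters vanish, and a difference quotient gives stationarity otherwise. Global optimality persists under vanishing errors, whereas stationarity needs further control of the errors, such as summability.
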